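# A short convergence proof for stochastic gradient descent with nonsmooth automatic differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte and Pauwels showed that bounded mini-batch gradient sequences driven by automatic differentiation have convergent loss values and accumulate at selection critical points. For almost every step scaling and initialization, these points are Clarke critical. We prove this theorem without stratifications, chain rules along curves or differential inclusions. One estimate on a squared distance gives both kinds of criticality. Artificial critical points are ruled out by evaluating an analytic function at step size zero.

## 1 Introduction

When backpropagation is run on a program with branches, it returns the gradient of the branch that was executed. This vector need not be a subgradient of the loss, and it may vanish at a point which is not critical. The main theorem of Bolte and Pauwels [7, Theorem 4] says that stochastic gradient descent nevertheless behaves well in the long run. Its proof draws on o-minimal geometry, conservative fields [8] and the stochastic approximation of differential inclusions [4, 10]. Our purpose is to obtain the whole theorem from textbook analysis. We begin with the two observations behind the argument.

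### 1.1 Why does the method converge?

**A sequence that does not descend does not move:** Let $f$ be continuous and pieced together from finitely many smooth branches, and let $v_k$ be the gradient of the branch used at $x_k$. Every branch used near a point $\bar x$ takes the value $f(\bar x)$ at $\bar x$. Taylor's formula therefore gives, for $x_{k+1}=x_k-\gamma_kv_k$,

$$\|x_{k+1}-\bar x\|^2\le(1+2C\gamma_k)\|x_k-\bar x\|^2-2\gamma_k\big(f(x_k)-f(\bar x)\big)+O(\gamma_k^2).$$

Suppose the sequence starts close to $\bar x$ and stays above the level $f(\bar x)$ while the steps add up to one. Then it stays close to $\bar x$. Hence the vectors $v_k$ nearly average to zero, and in the limit $\bar x$ is critical. The gradients in this average are those met by the sequence. If they are true gradients of $f$, then $\bar x$ is Clarke critical.

**A step of size zero falls into no trap:** Implement $f(x)=x^2/2$ by a program that returns the constant $1/2$ when $x=1$. The computed derivative at $1$ is zero, so this point is a trap. With steps $c\alpha_k$, the trap is reached exactly when

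$$x_0\prod_{j<k}(1-c\alpha_j)=1\quad\text{for some }k.$$

If $x_0\neq1$, each of these polynomial equations in $c$ fails at $c=0$, so it has finitely many solutions. The general case is the same, with analytic functions in place of polynomials.

### 1.2 Contribution and related work

**One argument for both notions of criticality:** Theorem 1 is a deterministic convergence result, expressed through the branches that a sequence visits. Both assertions of [7, Theorem 4] follow from it (Theorem 2).

**Explicit exceptional initializations:** Every starting point at which no two distinct branches of the loss take the same value is safe, for all but countably many step scalings. The proof involves no Jacobian and no dimension count.

**Related work:** The route through conservative fields was extended to general sampling by Bolte, Le and Pauwels [6]. Recently Traoré [21] freed it from stratifications, for the larger class of piecewise smooth functions. He proves a chain rule along Lipschitz curves and uses the nonsmooth Sard theorem of Barbet, Dambrine and Daniilidis [1].

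The closest precursor of our convergence argument is the discrete analysis of Ermoliev and Norkin [11], based on Norkin's generalized differentiability [16] and Nurminskii's level crossing technique [17]. We borrow both ideas, and Lemma 1 takes the place of their local descent lemma. Their theorem assumes a Sard condition and yields generalized critical points, which may be artificial. Expanding a squared distance is the classical device of convex subgradient methods [20].

Generic avoidance of nonsmooth points is studied in [5, 6, 7, 9, 13, 21]. Appendix A compares the proofs and gives further attributions.

**Notations.** We write $\operatorname{cl}$ for closure, $\operatorname{conv}$ for convex hull and $\|\cdot\|$ for the Euclidean norm. "Null" means of Lebesgue measure zero, and "analytic" means real analytic. Sections 2 to 4 contain the statements, and Appendix B proves them.

## 2 Analytic selections and their critical points

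**Definition 1 (Analytic selection).** A continuous function $f:\mathbb R^p\to\mathbb R$ is an *analytic selection* if there are analytic *branches* $g_1,\dots,g_m:\mathbb R^p\to\mathbb R$ and a map $s:\mathbb R^p\to\{1,\dots,m\}$ such that $f(x)=g_{s(x)}(x)$ for all $x$. Given such a representation, set, as in [7],

$$\widehat\nabla f(x)=\nabla g_{s(x)}(x),\qquad D_f(x)=\operatorname{conv}\{\nabla g_i(x):\ g_i(x)=f(x)\}.$$

The Clarke subdifferential $\partial^cf(x)$ is the convex hull of all limits of $\nabla f(z_r)$, where $z_r\to x$ and $f$ is differentiable at each $z_r$. The point $x$ is *selection critical* if $0\in D_f(x)$, and *Clarke critical* if $0\in\partial^cf(x)$.

**Example:** The elementary selections of [7, Definition 3] are analytic selections. Their branches are functions on $\mathbb R^p$ built from arithmetic operations, affine maps, $\exp$ and $\log$. We never use the conditions that [7] places on $s$.

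The *tie set* of a representation is

$$Z=\{x:\ u(x)=0\},\qquad u=\prod_{i<j,\ g_i\not\equiv g_j}(g_i-g_j),$$

where an empty product equals $1$. It is closed and null, being a finite union of zero sets of nonzero analytic functions.

**Definition 2 (Field seen from a set).** For $X\subset\mathbb R^p$ and $\bar x\in\operatorname{cl}X$, let

$$D_f^X(\bar x)=\operatorname{conv}\{\nabla g_i(\bar x):\ \bar x\in\operatorname{cl}(X\cap s^{-1}(i))\}.$$

This set is nonempty, convex and compact. Below, $X$ will be the set of iterates.

**Proposition 1 (Local behaviour).** *Let $f$ be an analytic selection, $X$ a bounded set and $\bar x\in\operatorname{cl}X$.*

*(i) $D_f^X(\bar x)\subset D_f(\bar x)$.*

*(ii) If $X\cap Z=\emptyset$, then $D_f^X(\bar x)\subset\partial^cf(\bar x)$.*

*(iii) There is $C>0$ such that, for all $x\in X$,*

$$\big|f(\bar x)-f(x)-\langle\widehat\nabla f(x),\bar x-x\rangle\big|\le C\|x-\bar x\|^2,\tag{1}$$

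$$\operatorname{dist}\big(\widehat\nabla f(x),D_f^X(\bar x)\big)\le C\|x-\bar x\|.\tag{2}$$

**Proposition 2 (Critical values).** *For an analytic selection $f$, the set $\{f(x):0\in D_f(x)\}$ is null.*

## 3 Perturbed gradient sequences

This section is deterministic. Let $f$ be an analytic selection, and let $\gamma_k>0$ satisfy $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. Consider a sequence

$$x_{k+1}=x_k-\gamma_k(v_k+\xi_k),\qquad v_k=\widehat\nabla f(x_k),\tag{3}$$

and put $X=\{x_k:k\in\mathbb N\}$. Let $\ell_k$ be the largest integer $\ell\ge k$ with $\sum_{j=k}^{\ell-1}\gamma_j\le1$, and set

$$\Gamma_k=\sup_{j\ge k}\gamma_j,\qquad \varepsilon_k=\max_{k\le\ell\le\ell_k}\Big\|\sum_{j=k}^{\ell-1}\gamma_j\xi_j\Big\|.$$

**Lemma 1 (No descent, no motion).** *Assume that $(x_k)$ is bounded and $\varepsilon_k\to0$. Let $k\to\infty$ in an infinite set of indices along which $x_k\to\bar x$. Suppose that for these $k$ there are integers $q_k\in[k,\ell_k]$ and numbers $\eta_k\ge0$, with $\eta_k\to0$, such that*

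$$f(x_j)\ge f(\bar x)-\eta_k\qquad\text{for }k\le j\le q_k.$$

*Then:*

*(a) $\max_{k\le j\le q_k}\|x_j-\bar x\|\to0$;*

*(b) if $q_k=\ell_k$ for all large $k$ in the set, then $0\in D_f^X(\bar x)$.*

By this lemma, the values $f(x_k)$ cannot oscillate forever across a noncritical level. With Proposition 2 this gives the following result.

**Theorem 1 (Deterministic convergence).** *If $(x_k)$ is bounded and $\varepsilon_k\to0$, then $f(x_k)$ converges, and every accumulation point $\bar x$ of $(x_k)$ satisfies $0\in D_f^X(\bar x)$.*

## 4 The mini-batch method

### 4.1 Sampling noise and avoidance of ties

Let $f_1,\dots,f_n$ be analytic selections. For a nonempty set $I\subset\{1,\dots,n\}$ put

$$f_I=\frac1{|I|}\sum_{i\in I}f_i,\qquad J=\frac1n\sum_{i=1}^nf_i.$$

Averaging one branch of each summand, in all possible ways, represents these functions as analytic selections, with

$$\widehat\nabla f_I=\frac1{|I|}\sum_{i\in I}\widehat\nabla f_i,\qquad\widehat\nabla J=\frac1n\sum_{i=1}^n\widehat\nabla f_i.$$

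From now on, $D_J$ and $Z$ refer to any fixed representation of $J$ having this selection gradient. The method is

$$x_{k+1}=x_k-\gamma_k\widehat\nabla f_{I_k}(x_k),\qquad\gamma_k=c\alpha_k,\quad c\in(0,1],\tag{4}$$

where the $I_k$ are independent and uniform among the nonempty subsets of $\{1,\dots,n\}$, and

$$\alpha_k>0,\qquad\alpha_k=o(1/\log k),\qquad\sum_k\alpha_k=\infty.\tag{5}$$

**Remark:** The divergence of $\sum_k\alpha_k$ is left implicit in [7, Theorem 4]. That statement needs it: for $J(x)=x$ and summable steps, the sequence converges although there is no critical point.

The recursion (4) has the form (3), with $f=J$ and $\xi_k=\widehat\nabla f_{I_k}(x_k)-\widehat\nabla J(x_k)$.

**Lemma 2 (Sampling noise).** *For all $c$ and $x_0$, we have $\varepsilon_k\to0$ almost surely on the event that $(x_k)$ is bounded.*

Call a pair $(c,x_0)$ *safe* if no iterate of (4) lies in $Z$, whatever the sequence of batches.

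**Proposition 3 (Most pairs are safe).**

*(i) For every $x_0\notin Z$, the pair $(c,x_0)$ is safe for all but countably many $c$.*

*(ii) For all but countably many $c$, the pair $(c,x_0)$ is safe for all $x_0$ outside a null meager set.*

### 4.2 Convergence and criticality

**Theorem 2 (Convergence of the mini-batch method).** *Let $f_1,\dots,f_n$ be analytic selections, and let $(x_k)$ be given by (4) and (5). The following conclusions hold almost surely on the event that $(x_k)$ is bounded.*

- *For every $c\in(0,1]$ and $x_0\in\mathbb R^p$, the values $J(x_k)$ converge, and every accumulation point $\bar x$ satisfies $0\in D_J(\bar x)$.*
- *For every safe pair $(c,x_0)$, every accumulation point $\bar x$ satisfies $0\in\partial^cJ(\bar x)$. In particular, for all but countably many $c$, this holds for almost every $x_0$.*

In [7, Theorem 4] the $f_i$ are elementary selections, and the sequence is assumed almost surely bounded for all $c\in(0,1]$ and all $x_0$ in an open set $K$. Restricting Theorem 2 to $x_0\in K$ gives both of its assertions.

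## 5 Conclusion

The theorem of Bolte and Pauwels rests on two properties of the losses: they are continuous, and they have finitely many analytic branches. The shape of the regions on which the branches are selected plays no role. Smoothness of the branches suffices for convergence, and analyticity is used only to avoid ties. The argument does not extend as it stands to general conservative fields, which need not satisfy (1).

## Broader impact

This work is theoretical. It makes a basic guarantee on nonsmooth backpropagation accessible to readers with no background in tame geometry or set-valued dynamics. Like the original theorem, it concerns exact arithmetic.

## A Further discussion and auxiliary remarks

### A.1 Comparison with earlier proofs

| Task | Proof in [7] | Present proof |
|---|---|---|
| Relating $\widehat\nabla J$ to $J$ | Wilkie's theorem, Whitney stratification, chain rule along curves | Taylor's formula |
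| Critical values | Definable nonsmooth Sard theorem | Classical Sard theorem for one explicit function |
| Convergence | Differential inclusions [4, 8] | Lemma 1 and a level crossing |
| Avoiding artefacts | Definable Sard theorem for Hessian eigenvalues, dimension theory | Evaluation at $c=0$ |
| Clarke criticality | A second convergence theorem [4, 10] | Theorem 1 and the definition of $\partial^c$ |

Compared with [21], we need neither the chain rule along curves, nor conservativity, nor a nonsmooth Sard theorem as an input.

Several auxiliary statements are known, and we prove them to keep the argument complete.

- Proposition 2 follows from the work in [1]; see [21, Lemma 2.14]. Treating convex weights as extra variables is an idea found in [2].
- Estimate (1) is the familiar semismoothness of piecewise smooth functions; see [16] and [21, Proposition 3.5].
- Lemma 2 is the standard noise estimate for steps $o(1/\log k)$; see [3, 4].
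- Zero sets of analytic functions are used in [14] to show that automatic differentiation is correct almost everywhere.
- Freezing the branches along a trajectory, as we do for Proposition 3, appears in [7]. It also appears in [18, Appendix A], where the iterates are treated as polynomials in the labels. Here the variable is the step scaling.

### A.2 Branches with smaller domains

This remark is not used in the proof of Theorem 2. We took branches defined on all of $\mathbb R^p$, as in [7, Definition 3]. One may instead allow $g_i$ to be analytic only on an open set containing $\operatorname{cl}s^{-1}(i)$, and count in $D_f(x)$ only the branches defined at $x$.

Let $Z$ then be the null set of points where some $g_i-g_j$ is defined and vanishes without vanishing identically nearby. The proof of Proposition 1 applies on small balls. The proof of Proposition 2 applies to each subfamily of branches on its common domain. Lemmas 1 and 2 and Theorem 1 are unchanged.

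In place of Proposition 3 one can use a Jacobian argument, in the manner of [5, 7, 9]. For each branch $h$ of each $f_I$, choose one point in every connected component of its domain. Let $F$ be the countable set of $\gamma>0$ for which some $\det(\mathrm{Id}-\gamma\nabla^2h)$ vanishes at a chosen point. For $\gamma\notin F$ these analytic determinants are nonzero almost everywhere. By the inverse function theorem, preimages of null sets under $\mathrm{Id}-\gamma\nabla h$ are then null.

For all but countably many $c$, no $c\alpha_k$ lies in $F$. Pulling $Z$ back along the countably many finite sequences of branches shows that $(c,x_0)$ is safe for almost every $x_0$. So Theorem 2 holds in this setting too. For globally defined branches $F$ is finite, like the set of forbidden steps in [7, Theorem 7].

## B Proofs

Besides calculus and the Borel–Cantelli lemma, we use three classical facts.

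**(F1) Sard's theorem [19].** The critical values of a real $C^\infty$ function on an open subset of $\mathbb R^d$ form a null set.

**(F2) Zeros of analytic functions [15].** An analytic function on a connected open subset of $\mathbb R^d$ that is not identically zero has a null zero set. If $d=1$, its zeros are isolated, hence countable.

**(F3) The maximal Azuma–Hoeffding inequality [12].** Let $(M_j)_{0\le j\le N}$ be a real martingale with $M_0=0$ and $|M_{j+1}-M_j|\le b_j$, for constants $b_j>0$. Then for $\theta>0$,

$$\mathbb P\Big(\max_{j\le N}|M_j|\ge\theta\Big)\le2\exp\Big(-\frac{\theta^2}{2\sum_{j<N}b_j^2}\Big).$$

### B.1 Selections

**Proof of Proposition 1:** Let $A=\{i:\bar x\in\operatorname{cl}(X\cap s^{-1}(i))\}$. By continuity, $f=g_i$ on $\operatorname{cl}s^{-1}(i)$. Thus $g_i(\bar x)=f(\bar x)$ for $i\in A$, which proves (i).

(ii) Let $x\notin Z$. Since there are finitely many indices, each index $j$ selected close enough to $x$ satisfies $x\in\operatorname{cl}s^{-1}(j)$. Then $g_j(x)=f(x)=g_{s(x)}(x)$, and so $g_j\equiv g_{s(x)}$ by the definition of $Z$. Hence $f=g_{s(x)}$ near $x$.

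Now for $i\in A$ take $z_r\in X\cap s^{-1}(i)$ with $z_r\to\bar x$. As $z_r\notin Z$, we have $\nabla f(z_r)=\nabla g_i(z_r)\to\nabla g_i(\bar x)$. So $\nabla g_i(\bar x)$ lies in the convex set $\partial^cf(\bar x)$.

(iii) Let $x\in X$ with $i=s(x)\in A$. The left side of (1) equals $|g_i(\bar x)-g_i(x)-\langle\nabla g_i(x),\bar x-x\rangle|$. The left side of (2) is at most $\|\nabla g_i(x)-\nabla g_i(\bar x)\|$. Both estimates hold if $C$ bounds the Hessians of the branches on a closed ball containing $X$.

The points of $X$ with $s(x)\notin A$ stay at a positive distance from $\bar x$, and both left sides are bounded on $X$. Enlarging $C$ covers these points. $\square$

**Proof of Proposition 2:** Define a smooth function on $\mathbb R^p\times\mathbb R\times\mathbb R^m$ by

$$L(x,t,\mu)=t+\sum_{i=1}^m\mu_i^2\,(g_i(x)-t).$$

Its partial derivatives are

$$\nabla_xL=\sum_i\mu_i^2\nabla g_i(x),\qquad\partial_tL=1-\sum_i\mu_i^2,\qquad\partial_{\mu_i}L=2\mu_i(g_i(x)-t).$$

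If $0\in D_f(x)$, there are weights $\lambda_i\ge0$ with sum $1$, vanishing unless $g_i(x)=f(x)$, such that $\sum_i\lambda_i\nabla g_i(x)=0$. For $t=f(x)$ and $\mu_i=\sqrt{\lambda_i}$, all the derivatives above vanish and $L=f(x)$. So $f(x)$ is a critical value of $L$, and (F1) applies. $\square$

### B.2 Deterministic convergence

**Proof of Lemma 1:** Let $C$ be given by Proposition 1 for $X$ and $\bar x$, and let $M=\sup_j\|v_j\|<\infty$. Fix $k$ in the given set of indices. For $k\le j\le q_k$, put

$$y_j=x_k-\bar x-\sum_{i=k}^{j-1}\gamma_iv_i,\qquad\text{so that}\qquad\|y_j-(x_j-\bar x)\|\le\varepsilon_k.$$

By (1) and the hypothesis,

$$-\langle v_j,y_j\rangle\le f(\bar x)-f(x_j)+C\|x_j-\bar x\|^2+M\varepsilon_k\le\eta_k+2C\|y_j\|^2+2C\varepsilon_k^2+M\varepsilon_k.$$

Hence, for $k\le j<q_k$,

$$\|y_{j+1}\|^2=\|y_j\|^2-2\gamma_j\langle v_j,y_j\rangle+\gamma_j^2\|v_j\|^2\le\|y_j\|^2+4C\gamma_j\big(\|y_j\|^2+\delta_k\big),$$

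where $\delta_k=\varepsilon_k^2+(2\eta_k+2M\varepsilon_k+M^2\Gamma_k)/(4C)\to0$. So step $j$ multiplies $\|y_j\|^2+\delta_k$ by at most $1+4C\gamma_j\le e^{4C\gamma_j}$. The steps involved have sum at most $1$, and therefore

$$\max_{k\le j\le q_k}\|y_j\|^2\le e^{4C}\big(\|x_k-\bar x\|^2+\delta_k\big)\longrightarrow0.$$

Since $\varepsilon_k\to0$, this proves (a).

Suppose now that $q_k=\ell_k$. By maximality of $\ell_k$, the sum $\tau_k=\sum_{j=k}^{\ell_k-1}\gamma_j$ lies in $(1-\Gamma_k,1]$. Thus

$$\frac1{\tau_k}\sum_{j=k}^{\ell_k-1}\gamma_jv_j=\frac{y_k-y_{\ell_k}}{\tau_k}\longrightarrow0.$$

The left side is a convex combination of the $v_j$. By (2) and (a), its distance to the closed convex set $D_f^X(\bar x)$ tends to zero. This proves (b). $\square$

**Proof of Theorem 1:** For large $k$ we have $\ell_k>k$, so $\|x_{k+1}-x_k\|\le\gamma_k\|v_k\|+\varepsilon_k\to0$.

Suppose that the bounded sequence $f(x_k)$ does not converge. By Proposition 2 we can choose

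$$\liminf f(x_k)<a<b<\limsup f(x_k)$$

such that no selection critical point has value $a$. The values pass from below $a$ to above $b$ infinitely often. In each passage, let $k-1$ be the last index with value below $a$. This gives infinitely many $k$, each with an index $r_k\ge k$, such that

$$f(x_{k-1})<a,\qquad f(x_j)\ge a\ \text{ for }k\le j\le r_k,\qquad f(x_{r_k})>b.$$

Along a subsequence of these $k$ we have $x_k\to\bar x$. Then $x_{k-1}\to\bar x$ too, so $f(\bar x)=a$.

Apply Lemma 1 with $q_k=\min(r_k,\ell_k)$ and $\eta_k=0$. By (a), $f(x_{q_k})\to a<b$. So for large $k$ we have $q_k\ne r_k$, which means $q_k=\ell_k$. By (b) and Proposition 1(i), $0\in D_f(\bar x)$. This contradicts the choice of $a$, so $f(x_k)$ converges.

Finally, let $\bar x$ be any accumulation point. Then $f(x_j)\to f(\bar x)$. Apply Lemma 1(b) along a subsequence converging to $\bar x$, with $q_k=\ell_k$ and $\eta_k=\sup_{j\ge k}|f(x_j)-f(\bar x)|$. It gives $0\in D_f^X(\bar x)$. $\square$

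### B.3 The mini-batch method

**Proof of Lemma 2:** The iterate $x_k$ is a function of the finitely valued variables $I_0,\dots,I_{k-1}$, so it is measurable and independent of $I_k$. The $n$ numbers $\mathbb E[\mathbf 1_{i\in I_k}/|I_k|]$ are equal by symmetry and have sum $1$. Hence $\mathbb E[\xi_k\mid I_0,\dots,I_{k-1}]=0$.

Fix an integer $R\ge1$. Selection gradients are bounded on bounded sets, so the vectors $\xi_j^R=\xi_j\mathbf 1_{\|x_j\|\le R}$ are martingale differences bounded by a constant $B>0$. The index $\ell_k$ is deterministic, and

$$\sum_{j=k}^{\ell_k-1}\gamma_j^2\le\Gamma_k,\qquad\Gamma_k\log k\le\sup_{j\ge k}\gamma_j\log j\longrightarrow0.$$

Applying (F3) to each coordinate gives, for every $\theta>0$ and all large $k$,

$$\mathbb P\Big(\max_{k\le\ell\le\ell_k}\Big\|\sum_{j=k}^{\ell-1}\gamma_j\xi_j^R\Big\|\ge\theta\Big)\le2p\exp\Big(-\frac{\theta^2}{2pB^2\Gamma_k}\Big)\le\frac{2p}{k^2}.$$

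Apply the Borel–Cantelli lemma for all integers $R\ge1$ and all rational $\theta>0$. Almost surely, these maxima tend to zero for every $R$. If $(x_k)$ is bounded, there is an $R$ with $\xi_j^R=\xi_j$ for all $j$, and so $\varepsilon_k\to0$. $\square$

**Proof of Proposition 3:** Let $\mathcal H$ be the finite set of all branches of all the $f_I$. Recall that $Z=\{u=0\}$. For each of the countably many words $w=(h_0,\dots,h_{k-1})$ over $\mathcal H$, including the empty word, define

$$U_w(c,x)=u\circ(\mathrm{Id}-c\alpha_{k-1}\nabla h_{k-1})\circ\dots\circ(\mathrm{Id}-c\alpha_0\nabla h_0)(x).$$

This function is analytic on $\mathbb R\times\mathbb R^p$, and $U_w(0,x)=u(x)$. Each step of (4) uses the gradient of a member of $\mathcal H$. So, whatever the batches, $u(x_k)=U_w(c,x_0)$ for some word $w$. The pair $(c,x_0)$ is therefore safe as soon as no $U_w$ vanishes there.

(i) If $x_0\notin Z$, each function $U_w(\cdot,x_0)$ is nonzero at $c=0$. By (F2), the set $E(x_0)$ of those $c$ at which one of them vanishes is countable.

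(ii) Fix a point $x^*\notin Z$, and let $c\notin E(x^*)$. Each function $U_w(c,\cdot)$ is nonzero at $x^*$. By (F2), its zero set is closed and null, hence nowhere dense. The union of these countably many sets is null and meager. $\square$

**Proof of Theorem 2:** By Lemma 2, Theorem 1 applies to $f=J$ almost surely on the event that $(x_k)$ is bounded. So $J(x_k)$ converges, and $0\in D_J^X(\bar x)$ at every accumulation point $\bar x$. Proposition 1(i) gives $0\in D_J(\bar x)$. If $(c,x_0)$ is safe, then $X\cap Z=\emptyset$, and Proposition 1(ii) gives $0\in\partial^cJ(\bar x)$. The last claim follows from Proposition 3(ii). $\square$
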